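# On the Accuracy of Binned Kernel Density Estimators with Integer Counts

Claude

*Autonomous unpublished manuscript*

We determine the exponential rate at which a binned kernel density estimator can approach the unbinned one when its counts must be integers, of either sign, on an unbounded grid. The sample size and the bandwidth $h$ are fixed, and the bin width $\delta$ tends to zero. The kernel is a product kernel whose univariate Fourier transform has no zeros and decays like the exponential of a power. For the $d$-variate normal kernel the least mean integrated squared difference is $\exp[-\{\Gamma+o(1)\}\pi^2h^2/\delta^2]$, where $\Gamma=\min\{1,(3d+1)/18\}$. Real counts give $\Gamma=1$, so integrality leaves the exponent unchanged exactly when $d\ge6$. We also show that nonnegative integer counts cannot improve on the order of simple binning, nor nonnegative real counts on that of linear binning. For the univariate normal kernel, with the grid confined to a fixed interval, the best order for integer counts is $\delta^{7/2}$.

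*Key words and phrases:* Binning rules, geometry of numbers, noise shaping, roots of unity.

## 1. Introduction

A binned kernel estimator replaces the sample by counts on an equally spaced grid. Hall and Wand (1996) measured its distance from the ordinary estimator by letting the bin width $\delta$ tend to zero, with sample size and bandwidth fixed. Extending work of Jones and Lotwick (1983), they found a mean integrated squared difference of order $\delta^2$ for simple binning and $\delta^4$ for linear binning.

Linear binning gains its advantage by using fractional counts, and the general rules of Hall and Wand allow negative counts too. This article asks what each of these two freedoms is worth. We keep their estimator, their criterion and their asymptotics, and minimize the error over all counts of a given kind. Our lower bounds allow the counts to depend on the whole sample in any way. The setting, and the class of very smooth kernels that we treat, are described in Section 2.

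Section 3 shows that simple and linear binning already have the best orders among nonnegative integer and nonnegative real counts, respectively. Once negative counts are allowed, the error can be exponentially small, even with integers. Our main result is the exact exponent for integer counts on an unbounded grid. For univariate data it is $2/9$ of the exponent for real counts if the kernel is normal, and $3/8$ of it for Student's $t$ kernel. The first constant comes from the primitive sixth roots of unity, and the second from the sample mean.

Section 4 gives the exponent in every dimension, and for counts carried to a prescribed number of binary places. The loss in the exponent disappears from dimension six onwards for the normal kernel, and from dimension four for the product $t$ kernel.

Grid sizes are discussed in Section 5. The rules that attain our bounds may spread an observation over exponentially many grid points. They mark the limit of what is possible and are not proposed for routine use. For a grid confined to a fixed interval we obtain the exact order and constant in the univariate normal case. Proofs are in the appendices.

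## 2. Binned Estimators with Constrained Counts

### 2.1. *Counts and Their Error*

Let $X_1,\dots,X_n$ be a random sample from a density $f$ on $\mathbf R^d$. Given a real integrable function $K$ on $\mathbf R$ with $\int K=1$, put $K_h(x)=\prod_{k=1}^d h^{-1}K(x_k/h)$ and

$$\hat f(x)=n^{-1}\sum_{i=1}^nK_h(x-X_i),\qquad \tilde f(x)=n^{-1}\sum_{j\in\mathbf Z^d}N_jK_h(x-j\delta).$$

We require that only finitely many counts $N_j$ be nonzero, and that $\sum N_j=n$. In the terminology of Hall and Wand, the counts arise from a *binning kernel* $W$ if $N_j=\sum_iW(\delta^{-1}X_i-j)$.

For a set $S$ of permitted values, define

$$I(N)=\int(\tilde f-\hat f)^2,\qquad D(S)=\inf\{I(N):N_j\in S\text{ for all }j\}.\tag{2.1}$$

All limits are taken as $\delta\to0$, with $n$, $h$ and $d$ fixed. No smoothness is required of $f$.

### 2.2. *Very Smooth Kernels*

Let $\varphi(\xi)=\int e^{\mathrm i\xi x}K(x)\,dx$. We assume throughout that, for some $c,\beta>0$,

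$$\varphi\text{ has no real zeros, and }-\log|\varphi(\xi)|^2\sim c|\xi|^\beta\text{ as }|\xi|\to\infty.\tag{2.2}$$

The standard normal kernel has $c=1$ and $\beta=2$. Student's $t$ kernels have $\beta=1$. Our results are expressed through

$$s=c(\pi h/\delta)^\beta,\qquad v=(\beta+1)^{-1},\qquad v_6=3^{-\beta}.$$

Note that $v_6<v$, because $3^\beta>1+\beta$.

## 3. Best Possible Accuracy

### 3.1. *Nonnegative Counts*

Write $\mathbf Z_+$ and $\mathbf R_+$ for the nonnegative integers and reals, and $\Delta$ for the distance from $X_1$ to the grid. For every sample of distinct points there are constants $C_1,C_2>0$, which may depend on the sample, such that for all $\delta\le1$,

$$C_1\Delta^2\le D(\mathbf Z_+)\le C_2\delta^2,\qquad C_1\Delta^4\le D(\mathbf R_+)\le C_2\delta^4.\tag{3.1}$$

This is proved in Appendix E. Since $\Delta/\delta$ converges in distribution to a positive random variable, the orders found by Hall and Wand cannot be improved within these two classes.

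### 3.2. *Real Counts*

With no constraint on the values of the counts,

$$E\,D(\mathbf R)=\exp\{-s+o(s)\}.\tag{3.2}$$

This is the familiar aliasing limit of approximation by translates; compare de Boor, DeVore and Ron (1994). It serves as our benchmark, and Appendix A proves it in the form we need.

### 3.3. *Integer Counts*

For $d=1$ we shall show that

$$E\,D(\mathbf Z)=\exp\{-\gamma_1s+o(s)\},\qquad \gamma_1=\min\{\tfrac34v,\ \tfrac12(v+v_6)\}.\tag{3.3}$$

For the normal kernel the second term is the smaller, and

$$E\,D(\mathbf Z)=\exp\left[-\{\tfrac29+o(1)\}\pi^2h^2/\delta^2\right].$$

The following informal account may help in reading the proof. Rounding errors can be moved to high frequencies, where the kernel suppresses them, at a cost of about $e^{-vs}$ for each grid point in use. Two kinds of error cannot be moved. First, if $\omega=e^{\mathrm i\pi/3}$ then $\sum N_j\omega^j$ lies in the hexagonal lattice $\mathbf Z[\omega]$. This leaves an error of order one at the frequency $\pi/(3\delta)$, to which the kernel gives weight about $e^{-v_6s}$. Second, $\sum jN_j$ is an integer, so the sample mean is not reproduced.

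With $L$ grid points these two errors can be confined to frequency bands of relative width $1/L$. The total is then about

$$Le^{-vs}+L^{-1}e^{-v_6s}+L^{-3},$$

and minimizing over $L$ gives (3.3). The proof must show that no other frequency causes a larger error, and that no arrangement of the counts escapes this trade-off.

### 3.4. *Comparison with Earlier Work*

Scott and Sheather (1985), Hall and Wand (1996) and Holmström (2000) analyse prescribed binning rules. Work on coresets, such as Phillips and Tai (2018) and Turner, Liu and Rigollet (2020), limits the number of kernel centres but does not tie them to a grid.

Moving rounding error to high frequencies is the idea of noise shaping. For bandlimited functions it gives accuracy of any polynomial order (Daubechies and DeVore, 2003), and even exponential accuracy (Güntürk, 2003), with one bit per grid point. In those results the error is measured pointwise and the quantized sequence need not terminate. The classical benchmark for weighted noise power is the geometric mean of the weight (Gerzon and Craven, 1989). For the normal kernel that benchmark suggests the exponent $1/3$, which (3.3) shows to be unattainable in integrated squared error.

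Our methods are closest to the theory of approximation by polynomials with integer coefficients (Hewitt and Zuckerman, 1959; Ferguson, 1980). There too a finite set of algebraic points obstructs approximation, and we borrow the device of rounding a multiple of a high power of a small polynomial. The use of Minkowski's theorem to find small polynomials goes back to Hilbert; see Pritsker (2005) and Smith (2021) for weighted versions. In our integrated norm the exceptional points have a finite cost, which must be balanced against an exponentially large degree. We know of no earlier determination of that cost.

## 4. Extension to $d$-Dimensional Data

Define

$$\gamma_d=\tfrac12dv+\min(\tfrac14v,\tfrac12v_6)=\gamma_1+\tfrac12(d-1)v.\tag{4.1}$$

It costs nothing to allow counts that are multiples of $1/q$. Let $q=q(\delta)$ be positive integers with $2s^{-1}\log q\to\nu\in[0,\infty)$, and put

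$$\Gamma=\min(1,\gamma_d+\nu).$$

Under (2.2), our main result has two parts.

*Upper bound.* There are compactly supported binning kernels $W=W_\delta$, with values in $q^{-1}\mathbf Z$ and with $\sum_jW(x-j)\equiv1$, whose counts satisfy

$$I(N)\le\exp\{-\Gamma s+o(s)\}\quad\text{uniformly over all samples.}\tag{4.2}$$

*Lower bound.* For every $\varepsilon>0$,

$$\Pr\left[D(q^{-1}\mathbf Z)\ge\exp\{-(\Gamma+\varepsilon)s\}\right]\to1.\tag{4.3}$$

These are proved in Appendices C and D. Together they give $\log E\,D(q^{-1}\mathbf Z)\sim-\Gamma s$, and (3.3) is the case $d=q=1$. They also show that rounding the observations jointly gives no better exponent than binning them one at a time.

For the normal kernel $\gamma_d=(3d+1)/18$, which exceeds one exactly when $d\ge6$. For the product $t$ kernel $\gamma_d=(2d+1)/8$, which exceeds one exactly when $d\ge4$.

Taking $q=2^b$ describes counts stored with $b$ binary places. If $\gamma_d<1$, no fixed $b$ improves the exponent. The number of places needed to recover the exponent of real counts is asymptotic to $(1-\gamma_d)s/(2\log2)$.

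## 5. Grid Size Calculations

As the required error tends to zero, integer counts need a mesh that is finer than that for real counts by the factor $\{\min(1,\gamma_d)\}^{-1/\beta}$ in each coordinate. Table I lists the values.

**TABLE I.** Exponents and Mesh Refinement Factors for Integer Counts

| $d$ | 1 | 2 | 3 | 4 | 5 | $\ge6$ |
|---|---|---|---|---|---|---|
| Normal: exponent | 2/9 | 7/18 | 5/9 | 13/18 | 8/9 | 1 |
| Normal: factor | 2.12 | 1.60 | 1.34 | 1.18 | 1.06 | 1 |
| Student's $t$: exponent | 3/8 | 5/8 | 7/8 | 1 | 1 | 1 |
| Student's $t$: factor | 2.67 | 1.60 | 1.14 | 1 | 1 | 1 |

These figures presume that the grid may extend far beyond the data. Suppose instead that $d=1$, that $K$ is standard normal, and that $f$ vanishes outside $[a,b]$. Take $M=O(\delta^{-1})$ consecutive grid points whose range covers $[a,b]$, and let $D_M(\mathbf Z)$ be the infimum in (2.1) over integer counts supported on them. We show in Appendix F that

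$$E\,D_M(\mathbf Z)\sim\frac{\sqrt2}{32}\,\frac{\delta^2}{n^2h^3M^{3/2}}.\tag{5.1}$$

This is of exact order $\delta^{7/2}$. On a fixed interval, therefore, the best integer counts improve on the order of simple binning but cannot reach that of linear binning.

## APPENDIX A: Notation, and Proof of (3.2)

Polynomials may contain negative powers, unless they are called ordinary or are said to lie in $\mathbf Z[z]$ or $\mathbf R[z]$. The degree is the largest absolute value of an exponent. We identify counts with the polynomial $P(z)=\sum N_jz^j$ and write $I(P)$ for $I(N)$. Constants $C$ do not depend on $\delta$. Fixed powers of $s$ and $\delta$ are $e^{o(s)}$.

Put $g(\theta)=\sum_i\exp(\mathrm i\theta\cdot X_i/\delta)$. By Plancherel's theorem,

$$I(P)=n^{-2}(2\pi\delta)^{-d}\int_{\mathbf R^d}|P(e^{\mathrm i\theta})-g(\theta)|^2\prod_k|\varphi(h\theta_k/\delta)|^2\,d\theta.\tag{A.1}$$

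By (2.2), for each $\eta\in(0,1)$ and all real $\theta$,

$$C^{-1}e^{-(1+\eta)s|\theta/\pi|^\beta}\le|\varphi(h\theta/\delta)|^2\le Ce^{-(1-\eta)s|\theta/\pi|^\beta}.\tag{A.2}$$

On the unit circle define $V(e^{\mathrm i\theta})=|\theta/\pi|^\beta$ for $|\theta|\le\pi$. This function is continuous and has mean $v$, and $V(\omega)=v_6$. For a polynomial $Y=\sum y_jz^j$ in $d$ variables put

$$\|Y\|^2=(2\pi)^{-d}\int_{[-\pi,\pi]^d}|Y(e^{\mathrm i\theta})|^2\exp\Big\{-s\sum_kV(e^{\mathrm i\theta_k})\Big\}\,d\theta.$$

Summing (A.2) over translates by multiples of $2\pi$ shows that, uniformly in real $Y$,

$$\int\Big\{\sum_jy_jK_h(x-j\delta)\Big\}^2dx=e^{o(s)}\|Y\|^2.\tag{A.3}$$

*A real binning rule.* Let $r=\lceil s^2\rceil$. For $0\le x<1$ define

$$T_x(z)=\sum_{k=0}^r\binom{x+\lfloor(k-1)/2\rfloor}{k}z^{-\lfloor k/2\rfloor}(z-1)^k.$$

This is Newton's interpolation formula for $x\mapsto z^x$ at the nodes $0,1,-1,2,\dots$. The binomial coefficient has modulus at most $\lceil k/2\rceil!\lfloor k/2\rfloor!/k!\le(k+1)2^{-k}$. At $z=e^{\mathrm i\theta}$ the $k$th term therefore has modulus at most $(k+1)|\sin(\theta/2)|^k$.

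The corresponding infinite series is analytic in $\theta$ near $(-\pi,\pi)$. By the interpolation remainder formula it equals $e^{\mathrm ix\theta}$ for small real $\theta$, and hence throughout that interval. For general real $x$ put $T_x=z^{\lfloor x\rfloor}T_{x-\lfloor x\rfloor}$. Then $T_x$ involves at most $r+1$ consecutive powers. For any fixed $\theta_0<\pi$ and large $s$, uniformly in $x$,

$$\begin{gathered}T_x(1)=1,\qquad T_x'(1)=x,\qquad |T_x(e^{\mathrm i\theta})|\le(r+1)^2\ \text{ for all real }\theta,\\ |T_x(e^{\mathrm i\theta})-e^{\mathrm ix\theta}|\le e^{-s}\ \text{ for }|\theta|\le\theta_0.\end{gathered}\tag{A.4}$$

For $x\in\mathbf R^d$ put $T_x=\prod_kT_{x_k}(z_k)$, and let $T=\sum_iT_{X_i/\delta}$. Split the integral (A.1) at the boundary of $[-\theta_0,\theta_0]^d$, and let $\theta_0\uparrow\pi$. This gives

$$I(T)\le e^{-s+o(s)}\quad\text{uniformly over all samples.}\tag{A.5}$$

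*The lower bound.* We shall use the fact that $X_{11}/\delta$, reduced modulo $6$, converges in total variation to the uniform distribution. This is clear for a continuous, compactly supported density, and follows in general by approximation in $L^1$.

Let $\mathcal R=[\pi-\eta,\pi]\times[0,\eta]^{d-1}$ and $\theta'=\theta-(2\pi,0,\dots,0)$. By periodicity,

$$|P(e^{\mathrm i\theta})-g(\theta)|^2+|P(e^{\mathrm i\theta'})-g(\theta')|^2\ge\tfrac12|g(\theta)-g(\theta')|^2.$$

The observations are almost surely distinct, so the Riemann–Lebesgue lemma gives

$$\int_{\mathcal R}|g(\theta)-g(\theta')|^2d\theta=4\eta^d\sum_i\sin^2(\pi X_{i1}/\delta)+o(1).$$

This exceeds $1/s$ with probability tending to one. Given $\varepsilon>0$, if $\eta$ is small and $s$ is large then the weight in (A.1) exceeds $e^{-(1+\varepsilon/2)s}$ on $\mathcal R$ and on its translate. Hence

$$\Pr\{D(\mathbf R)\ge e^{-(1+\varepsilon)s}\}\to1.\tag{A.6}$$

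Result (3.2) follows from (A.5) and (A.6).

## APPENDIX B: Three Lemmas on Polynomials

**Lemma 1.** *Let $u$ be a continuous real function on the unit circle, with mean zero and $u(\bar z)=u(z)$, and let $\eta>0$. There exist $t>0$ and $A\in\mathbf Z[z]$, divisible by $z^6-1$ and with $A(0)\ne0$, such that $|A|^2\le e^{t(u+\eta)}$ on the circle.*

*Proof.* Since $\eta$ is arbitrary, it suffices to obtain $3\eta$ in place of $\eta$. By uniform approximation we may also suppose that $u=2\operatorname{Re}p$, where $p\in\mathbf R[z]$ and $p(0)=0$.

Cauchy's estimates on $|z|=2$ show that the Taylor polynomial $G$ of $e^{tp}$, of a suitable order $k=O(t)$, satisfies $|G|\le2e^{tu/2}$ on the unit circle. Also $G(0)=1$. Put $b=\max|u|$ and $J=\lceil kb/\eta\rceil+1$.

Consider the map $(Y,Z)\mapsto GY+z^JZ$ on ordinary real polynomials with $\deg Y<J$ and $\deg Z<k$. As a map of $\mathbf R^{J+k}$ it is triangular with unit diagonal. Restrict the coefficients of $Y$ to modulus at most $e^{\eta t}$, and those of $Z$ to modulus at most $e^{-bt}$. This box has volume greater than $2^{J+k}$. By Minkowski's convex body theorem its image contains a nonzero integer polynomial, whose modulus on the circle is at most $(2Je^{\eta t}+k)e^{tu/2}$. Remove any factors of $z$, multiply by $z^6-1$, and take $t$ large. ∎

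In each application $A$ and $t$ are fixed before $s\to\infty$. Let $U$ be the set of zeros of $A$ on the unit circle, and put $m=\lceil s/t\rceil$. On the circle,

$$|A^m|^2+|A^m/(z-1)|^2\le Ce^{s(u+\eta)},\tag{B.1}$$

as is seen by writing $A^m/(z-1)=A^{m-1}\{A/(z-1)\}$.

**Lemma 2.** *Fix $\ell>0$. For large $s$ there is a real polynomial $H$, of degree at most $e^{\ell s+o(s)}$, such that $A^m$ divides $1-H$. On the circle $|H|\le2$, and $|H|\le e^{-s^2}$ at all points whose arc distance from $U$ is at least $e^{-\ell s}$.*

*Proof.* Put $L=\lceil2\pi e^{\ell s}\rceil$ and

$$F(e^{\mathrm i\theta})=\left\{\frac{\sin(L\theta/2)}{L\sin(\theta/2)}\right\}^{2r}.$$

This is a real polynomial of degree at most $Lr$. It has $F(1)=1$ and $0\le F\le1$ on the circle, and $F\le4^{-r}$ for $e^{-\ell s}\le|\theta|\le\pi$.

For a zero $\alpha$ of $A$, let $F_\alpha(z)$ be $F(z/\alpha)$, $(z/\alpha)^L$ or $(\alpha/z)^L$ according as $|\alpha|=1$, $|\alpha|>1$ or $|\alpha|<1$. In every case $F_\alpha(\alpha)=1$. In the last two cases $|F_\alpha|\le4^{-r}$ on the circle for large $s$. Define

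$$H=1-\prod_\alpha(1-F_\alpha)^m,$$

counting zeros with multiplicity. Then $A^m$ divides $1-H$, and $H$ is real because the zeros are closed under conjugation. The product has $O(s)$ factors. On the circle each lies in $[0,1]$ or within $4^{-r}$ of $1$. At distance at least $e^{-\ell s}$ from $U$, all lie within $4^{-r}$ of $1$. The stated bounds follow. ∎

The next lemma is where the sixth roots of unity emerge as the worst case.

**Lemma 3.** *For every $\eta>0$ there exist $t'>0$ and $B_0\in\mathbf Z[z]$, having no zero in common with $A$, such that*

$$|B_0(1)|^2\le e^{t'\eta},\qquad |B_0(\alpha)|^2\le e^{t'\{V(\alpha)-v_6+\eta\}}\quad(\alpha\in U,\ \alpha\ne1).$$

*Proof.* Let $A_1,A_2,\dots$ be the distinct nonconstant irreducible factors of $A$ in $\mathbf Z[z]$. For each $i$ and each $t'>0$ we find $B_i\in\mathbf Z[z]$, coprime to $A_i$, with

$$|B_i(\alpha)|\le Ce^{t'\{V(\alpha)-v_6\}/2}\tag{B.2}$$

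at the zeros $\alpha\ne1$ of $A_i$ on the circle. Here $C$ will not depend on $t'$. If there are no such zeros, as when $A_i=z-1$, we take $B_i=1$. Then $B_0=\sum_iB_i\prod_{j\ne i}A_j$ has the required properties for large $t'$.

Suppose first that $A_i$ is cyclotomic and is not $z-1$. Write its zeros as $e^{\mathrm i\theta_j}$, with $0<|\theta_j|\le\pi$. Then

$$\prod_j2\sin(|\theta_j|/2)=|A_i(1)|\ge1.$$

The function $y\mapsto\log\{2\sin(e^y/2)\}$ is increasing and concave for $y\le\log\pi$, and vanishes at $\log(\pi/3)$. By Jensen's inequality the geometric mean of the $|\theta_j|$ is at least $\pi/3$. Hence the arithmetic mean of $V$ over the zeros is at least $v_6$.

The ordinary real polynomials of degree less than $\deg A_i$ that satisfy (B.2) form a symmetric convex body. Its volume is a fixed multiple of the product of the right-hand sides of (B.2), and that product is at least $C^{\deg A_i}$. For a large enough $C$, Minkowski's theorem supplies $B_i$.

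Suppose next that $A_i$ is not cyclotomic. Let $U_i$ be its set of zeros on the circle, and take $\alpha\in U_i$. Evaluation on $U_i$ embeds the additive group $\mathbf Z[\alpha]$ in a real vector space of dimension $|U_i|$. If the image were discrete, $\mathbf Z[\alpha]$ would be finitely generated, of rank $\deg A_i\le|U_i|$. Then $\alpha$ would be an algebraic integer with all its conjugates on the circle, and so a root of unity by Kronecker's theorem. This is a contradiction. The image therefore has arbitrarily small nonzero elements, one of which supplies $B_i$. ∎

## APPENDIX C: Proof of (4.2)

*Rounding in a tensor product.* For an ordered basis $b_1,b_2,\dots$ of a finite-dimensional space, let $b_1^*,b_2^*,\dots$ be the unnormalized Gram–Schmidt vectors. Call $\sigma=\sum\|b_i^*\|^2$ the *cost* of the basis. Every vector in the space is within squared distance $\sigma/(4q^2)$ of a combination of the $b_i$ with coefficients in $q^{-1}\mathbf Z$. To see this, choose the coefficients in reverse order, making the component of the error along $b_i^*$ at most $\|b_i^*\|/(2q)$. This is the nearest plane procedure of Babai (1986).

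A tensor product of bases, ordered lexicographically, has as its Gram–Schmidt vectors the tensor products of those of the factors. Costs therefore multiply.

*Two univariate bases.* Fix $\eta,\ell>0$. Take $A$ from Lemma 1 with $u=V-v$, and then $H$ and $B_0$ from Lemmas 2 and 3. Put $B=B_0^{\lceil s/t'\rceil}$ and $p=m\deg A=O(s)$.

Let $\mathcal V_\ell$ be the space of real polynomials of degree at most $r+\deg H$. Let $\mathcal V_\ell^0$ consist of those that vanish at $1$, and $\mathcal W\subset\mathcal V_\ell^0$ of those divisible by $A^m$. The space $\mathcal W$ has codimension $p$ in $\mathcal V_\ell$. It has a basis of at most $e^{\ell s+o(s)}$ shifts $z^jA^m$, and by (B.1) each has squared norm at most $Ce^{-(v-\eta)s}$.

Since $B$ is coprime to $A$, we can extend this basis

* to a basis of $\mathcal V_\ell$, by appending $z^jB$ for $0\le j<p$;
* to a basis of $\mathcal V_\ell^0$, by appending $z^j(z-1)B$ for $0\le j<p-1$.

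All these polynomials have integer coefficients. Each appended polynomial $Y$ has degree $O(s)$, so $Y(1-H)\in\mathcal W$. Its Gram–Schmidt vector therefore has norm at most $\|YH\|$.

Consider the arcs of radius $e^{-\ell s}$ about the points of $U$. By Lemma 3 and continuity, $|B|^2e^{-sV}$ is at most $e^{\eta s+o(s)}$ on the arc about $1$, and at most $e^{(\eta-v_6)s+o(s)}$ on the others. Off the arcs, $|BH|\le e^{Cs-s^2}$. Thus

$$\|BH\|^2\le e^{(\eta-\ell)s+o(s)},\qquad\|(z-1)BH\|^2\le e^{\eta s+o(s)}\{e^{-3\ell s}+e^{-(v_6+\ell)s}\}.$$

The two bases consequently have costs at most

$$e^{\eta s+o(s)}\{e^{-(v-\ell)s}+e^{-\ell s}\}\quad\text{and}\quad e^{\eta s+o(s)}\{e^{-(v-\ell)s}+e^{-3\ell s}+e^{-(v_6+\ell)s}\}.$$

For the first basis take $\ell=v/2$. For the second take $\ell=v-\gamma_1=\max\{v/4,(v-v_6)/2\}$. We obtain spaces $\mathcal V$ and $\mathcal V^0$ whose bases have costs at most $e^{-(v/2-\eta)s+o(s)}$ and $e^{-(\gamma_1-\eta)s+o(s)}$.

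*The binning kernel.* For $x\in[0,1)^d$,

$$T_x=1+\sum_{k=1}^d\{T_{x_k}(z_k)-1\}\prod_{l<k}T_{x_l}(z_l).$$

The $k$th summand lies in the tensor product with $\mathcal V^0$ in position $k$ and $\mathcal V$ in the other positions. By (4.1), that space has a basis of integer polynomials with cost at most $e^{-(\gamma_d-d\eta)s+o(s)}$. Round each summand in its own space. The result is a polynomial $P_x$, measurable in $x$, with coefficients in $q^{-1}\mathbf Z$, such that $P_x(1,\dots,1)=1$ and

$$\|P_x-T_x\|^2\le q^{-2}e^{-(\gamma_d-d\eta)s+o(s)}\quad\text{uniformly in }x.$$

Define $W(x-j)$ to be the coefficient of $z^j$ in $P_x$. The norm is unchanged by shifts, so (A.3), (A.5) and the triangle inequality give

$$I(N)\le e^{-s+o(s)}+e^{-(\gamma_d+\nu-d\eta)s+o(s)}.$$

Letting $\eta\to0$ sufficiently slowly proves (4.2).

## APPENDIX D: Proof of (4.3)

If $\gamma_d+\nu\ge1$ then (4.3) follows from (A.6). Assume that $\gamma_d+\nu<1$, so that $q\le e^{s/2}$ eventually.

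We shall multiply the error by integer polynomials that compensate for the weight. Most coefficients of the product are integers, and so its $\ell^1$ norm is controlled by its *squared* $\ell^2$ norm.

*Test polynomials.* Fix $0<\eta<v/(8d)$. Call a univariate integer polynomial *admissible* if its degree is at most $e^{\eta s}$ and its squared modulus on the circle is at most $e^{s(v-V+\eta)}$. Let $k=\lceil sv/(2\log2)\rceil$.

**Lemma 4.** *For all large $s$:*

*(a) there is an admissible $Q_*$ with $|Q_*(\omega)|\ge e^{s(v-v_6)/2}$;*

*(b) there are admissible $Q_0,\dots,Q_k$ with $Q_k(1)\ge2^k$, such that each $R_i=(Q_i-2Q_{i-1})/(z-1)$ is an admissible polynomial.*

*Proof.* Put $\eta'=\eta/4$ and $u=v-V$, so that $|u|\le1$. Take $A$ from Lemma 1 for $u$ and $\eta'$, and $H$ from Lemma 2 with $\ell=\eta'$.

Let $\zeta$ be $1$ or $\omega$. Remove from $A$ all factors equal to the minimal polynomial of $\zeta$, and raise what remains to a fixed even power exceeding $2/\eta'$. Call the result $G\in\mathbf Z[z]$. Since $G(\zeta)$ is a nonzero element of $\mathbf Z[\zeta]$, we have $|G(\zeta)|\ge1$. When $\zeta=1$, $G(1)$ is positive.

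For an integer $a$ with $1\le a\le2e^{su(\zeta)/2}$, write $aG(1-H)=A^mS_a$. Let $S_a^\circ$ be obtained by rounding each coefficient of $S_a$ to a nearest integer, and put

$$Q^{(a)}=aG-A^mS_a^\circ=aGH+A^m(S_a-S_a^\circ).\tag{D.1}$$

This is an integer polynomial of degree at most $e^{\eta's+o(s)}$. Because $A(\zeta)=0$, we have $Q^{(a)}(\zeta)=aG(\zeta)$.

Within distance $e^{-\eta's}$ of $\zeta$ or $\bar\zeta$, continuity of $u$ gives $|aGH|\le e^{su/2+o(s)}$. The same bound holds within that distance of the other points of $U$, where $|G|\le Ce^{-2s}$. It also holds on the rest of the circle, where $|H|\le e^{-s^2}$. By (B.1), the last term of (D.1) has modulus at most $e^{s(u+3\eta')/2+o(s)}$. Hence $Q^{(a)}$ is admissible.

For (a), take $\zeta=\omega$ and $a=\lceil e^{s(v-v_6)/2}\rceil$. For (b), take $\zeta=1$ and $Q_i=Q^{(2^i)}$. The integer polynomial $Q_i-2Q_{i-1}$ vanishes at $1$, so $R_i$ has integer coefficients. The terms involving $GH$ cancel in this difference. Thus $R_i$ is $A^m/(z-1)$ times a polynomial of degree at most $e^{\eta's+o(s)}$ with coefficients bounded by $3/2$. It is admissible by (B.1). ∎

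*The basic inequality.* Let $P$ be any polynomial of counts in $q^{-1}\mathbf Z$, and put

$$Y=q(P-T),\qquad Y_1(z)=Y(z,1,\dots,1),\qquad J=e^{2\eta s}.$$

Write $|\cdot|_1$ and $|\cdot|_2$ for the $\ell^1$ and $\ell^2$ norms of the coefficients. For admissible $Q$, consider

$$Z=Q(z_1)Q_k(z_2)\cdots Q_k(z_d)\,Y.$$

By Parseval's identity, $|Z|_2^2\le e^{sd(v+\eta)}\|Y\|^2$. Nonintegral coefficients of $Z$ can come only from $T$, so there are at most $n(2e^{\eta s}+r+1)^d\le J^d$ of them. Now $|y|\le y^2$ for integers, and $|y|\le y^2+1$ for all real $y$. Hence $|Z|_1\le|Z|_2^2+J^d$.

Setting $z_2=\dots=z_d=1$ does not increase the $\ell^1$ norm, and $Q_k(1)\ge e^{sv/2}$. For every admissible $Q$, therefore,

$$|QY_1|_1\le\Lambda,\qquad\text{where }\Lambda=e^{s\{(d+1)v/2+d\eta\}}\|Y\|^2+J^d.\tag{D.2}$$

Put $x_i=X_{i1}/\delta$ and

$$\rho_1=\operatorname{dist}\Big(q\sum_ix_i,\ \mathbf Z\Big),\qquad\rho_6=\operatorname{dist}\Big(q\sum_i\cos(\pi x_i/3),\ \tfrac12\mathbf Z\Big).$$

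Both exceed $1/s$ with probability tending to one. To check this, condition on $x_2,\dots,x_n$ and use the convergence in total variation noted in Appendix A. If $x_1$ is uniform modulo $6$, then $qx_1$ is uniform modulo $1$ and $\cos(\pi x_1/3)$ has a fixed density. The event $\rho_6\le1/s$ confines this cosine to a set of measure $O(1/s)$, uniformly in $q$. From now on suppose that $\rho_1,\rho_6>1/s$.

*The sixth root of unity.* Elements of $\mathbf Z[\omega]$ have real parts in $\frac12\mathbf Z$, so (A.4) gives $|Y_1(\omega)|\ge\rho_6-qne^{-s}$. Applying (D.2) to $Q_*$ yields

$$\Lambda\ge|Q_*(\omega)Y_1(\omega)|\ge e^{s(v-v_6)/2-o(s)}.\tag{D.3}$$

*The sample mean.* Since $Y_1(1)=0$, each $G_i=Q_iY_1/(z-1)$ is a polynomial. We can write $Y_1$ as an integer polynomial vanishing at $1$, minus $q\sum_i(T_{x_i}-z^{\lfloor x_i\rfloor})$. Each term of this sum vanishes at $1$ and involves at most $r+1$ consecutive powers. It follows that $G_0$ has at most $J$ nonintegral coefficients.

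Next, $G_i-2G_{i-1}=R_iY_1$. This polynomial has at most $J$ nonintegral coefficients, so by (D.2) it has at most $\Lambda+J\le2\Lambda$ nonzero ones. Consequently all but at most $(2k+1)\Lambda$ coefficients of $G_k$ are integer multiples of $2^k$.

Every coefficient of $G_k$ is, up to sign, a partial sum of the coefficients of $Q_kY_1$. Its modulus is therefore at most $\Lambda$. If $\Lambda<2^k$, the multiples of $2^k$ must all be zero. Since $|Y_1'(1)|\ge\rho_1$ by (A.4), we then have

$$2^k\rho_1\le|Q_k(1)Y_1'(1)|=|G_k(1)|\le(2k+1)\Lambda^2.$$

Whether or not $\Lambda<2^k$, it follows that

$$\Lambda\ge e^{sv/4-o(s)}.\tag{D.4}$$

*Conclusion.* Because $2d\eta<v/4$, the term $J^d$ in (D.2) is negligible. Also

$$\tfrac12(d+1)v-\max\{\tfrac14v,\tfrac12(v-v_6)\}=\gamma_d.$$

Thus (D.2)–(D.4) give, simultaneously for all $P$,

$$\|P-T\|^2\ge e^{-(\gamma_d+\nu+d\eta)s-o(s)}.$$

Choose $\eta$ so that, in addition, $d\eta<\min(\varepsilon,1-\gamma_d-\nu)$. Then (A.3), (A.5) and the triangle inequality give (4.3).

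## APPENDIX E: Proof of (3.1)

Simple and linear binning have $|P(e^{\mathrm i\theta})-g(\theta)|\le C|\theta|$ and $\le C|\theta|^2$, respectively. The upper bounds follow from (A.1).

Let $\psi$ be a Schwartz function whose Fourier transform has compact support. Since $\varphi$ has no zeros, Plancherel's theorem and the Cauchy–Schwarz inequality give

$$\Big|\sum_jN_j\psi(j\delta)-\sum_i\psi(X_i)\Big|\le C_\psi I(N)^{1/2}.\tag{E.1}$$

This class of functions is closed under products and under multiplication by ordinary polynomials. We may therefore choose members $\psi_i\ge0$ with $\psi_i(X_i)=1$ and $\psi_i(X_l)=0$ for $l\ne i$.

The function $(|x-X_1|^2-\Delta^2)\psi_1(x)$ is nonnegative on the grid, and its sum over the sample is $-\Delta^2$. Applying (E.1) to its two terms gives $\Delta^2\le CI(N)^{1/2}$ for nonnegative counts.

Nonnegative integer counts correspond to $n$ grid points $Y_1,\dots,Y_n$. Apply (E.1) to $\psi_i$ and to $|x-X_i|^2\psi_i$. When $I(N)$ is small enough, it follows that the $Y_i$ can be labelled so that $\Delta'=\max_{i,k}|Y_{ik}-X_{ik}|$ is as small as we please.

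Choose $i,k$ attaining this maximum and apply (E.1) to $(x_k-X_{ik})\psi_i$. As $\psi_i$ vanishes to second order at the other observations, we obtain $\Delta'-C\Delta'^2\le CI(N)^{1/2}$. Since $\Delta'\ge d^{-1/2}\Delta$, the lower bound holds whenever $I(N)$ is below a fixed threshold. Above that threshold it holds because $\Delta$ is bounded.

## APPENDIX F: Proof of (5.1)

Label the grid points $0,\dots,M-1$ and put $\tau=\delta^2/(4h^2)$, so that $\tau\asymp M^{-2}$. Give the ordinary real polynomials of degree less than $M$ the norm

$$\|Y\|_\tau^2=E|Y(e^{\mathrm i\Theta})|^2,\qquad\Theta\sim N(0,2\tau).$$

The left-hand side of (A.3) is then exactly $(2\sqrt\pi\,h)^{-1}\|Y\|_\tau^2$. Define

$$\kappa=\min\{\|Y\|_\tau:Y(1)=0,\ Y'(1)=1\},\qquad\rho=\operatorname{dist}\Big(\sum_iX_i/\delta,\ \mathbf Z\Big).$$

Let $P_0$ be the polynomial of linear binning. It has $I(P_0)=O(\delta^4)$ and $P_0(1)=n$, and $P_0'(1)$ is at distance $\rho$ from $\mathbf Z$. All integer counts therefore satisfy $\|P-P_0\|_\tau\ge\rho\kappa$.

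Conversely, add $\pm\rho$ times the minimizer to $P_0$, so that the derivative at $1$ becomes an integer. Expand the result in powers of $z-1$ and round the coefficients. The rounding error has norm at most

$$\sum_{k=2}^{M-1}\|(z-1)^k\|_\tau\le\sum_{k=2}^{M-1}\{(2k-1)!!\,(2\tau)^k\}^{1/2}=O(\tau),$$

because $M\tau\to0$. Hence, uniformly over samples in $[a,b]$,

$$D_M(\mathbf Z)^{1/2}=(2\sqrt\pi\,hn^2)^{-1/2}\rho\kappa+O(\delta^2).\tag{F.1}$$

It remains to find $\kappa$. The orthonormal polynomials for this norm are the normalized Rogers–Szegő polynomials (Simon, 2005, Section 1.6). They satisfy $p_0=1$ and

$$p_{k+1}(z)=\frac{zp_k(z)-\alpha_kz^kp_k(1/z)}{(1-\alpha_k^2)^{1/2}},\qquad\alpha_k=(-1)^ke^{-(k+1)\tau}.$$

Put $a_k=p_k(1)$, $b_k=p_k'(1)-\frac12ka_k$ and $S_k=\sum_{i<k}a_i^2$. The recursion gives

$$a_{k+1}^2=a_k^2\,\frac{1-\alpha_k}{1+\alpha_k},\qquad a_{k+1}b_{k+1}=a_kb_k+\tfrac12a_k^2,$$

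so $a_kb_k=S_k/2$. The ratio in the first formula is $\tanh\{(k+1)\tau/2\}$ for even $k$, and the reciprocal of that expression for odd $k$. Since $M^3\tau^2\to0$, we have, uniformly for indices less than $M$,

$$a_{2i}^2=\{1+o(1)\}\binom{2i}{i}4^{-i},\qquad a_{2i+1}^2=\{1+o(1)\}(i+\tfrac12)\tau\,a_{2i}^2.$$

Thus $S_k\sim(2k/\pi)^{1/2}$ as $k\to\infty$ with $k\le M$. For even $k$, $b_k^2=O(M^{3/2})$. For odd $k$, $b_k^2$ is $O(\tau^{-1}k^{1/2})$ and is asymptotic to $\tau^{-1}\{k/(2\pi)\}^{1/2}$ as $k\to\infty$. Therefore

$$\sum_{k<M}b_k^2\sim\frac{M^{3/2}}{3\sqrt{2\pi}\,\tau}\asymp M^{7/2}.$$

Now $\kappa^{-1}$ is the Euclidean distance from the vector $(b_k+\frac12ka_k)_{k<M}$ to the line spanned by $(a_k)_{k<M}$. The vector $(\frac12ka_k)$ has squared length $O(M^{5/2})$. The projection of $(b_k)$ on that line has squared length $(\frac12\sum_{k<M}S_k)^2/S_M=O(M^{5/2})$. Both are negligible, and so

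$$\kappa^2\sim3\sqrt{2\pi}\,\tau M^{-3/2}.$$

In particular, $\delta^2=o(\kappa)$. Squaring (F.1) and using $E\rho^2\to\frac1{12}$ gives (5.1).
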